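\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Critically loaded FIFO network of Kelly type in a random environment: state space collapse and strong approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an open multiclass FIFO network of Kelly type with arbitrary feedback, regenerative input and unreliable servers. The network starts empty, no station is overloaded, at least one is critical, and the driving sequences have moments of order $p>2$. We prove that state space collapse holds almost surely with error $o(t^{1/p})+O(t^{1/4}(\log t)^{1/2}(\log\log t)^{1/4})$, which is sharp in general. A linear image of a reflected Brownian motion approximates the queue lengths with the same error under a Harrison--Reiman condition on the reflection matrix. This condition always holds if at most two stations are critical. Without it, and provided the limit covariance is nonsingular, we obtain an approximation with error $o(t^{1/r})$ for some $r>2$. The main step is a pathwise oscillation inequality for the network.
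\end{abstract}

\section{Introduction}

Brownian models are the usual way to describe heavily loaded queueing networks. For Jackson networks with general service times, Reiman \cite{Re} proved weak convergence to the reflected Brownian motion of Harrison and Reiman \cite{HR}. Horv\'ath \cite{Ho} and Chen and Mandelbaum \cite{CM} obtained almost sure approximations on the infinite time horizon; see also Chen and Yao \cite{CY}. Motivated by road traffic, Bashtova and Lenena \cite{BL} allowed regenerative input and servers that break down. With moments of order $p$ their error is $o(t^{1/p'})$, where $p'=p$ if $p<4$, and $p'<4$ is arbitrary otherwise.

In a Jackson network the next move of a customer depends only on the current station. Cars in a city and jobs in a factory follow routes, and this leads to multiclass networks. Under the first-in-first-out (FIFO) discipline such a network can be unstable below capacity \cite{B94}, and the Brownian approximation can fail \cite{DN}. The main positive result, due to Bramson \cite{B96,B98} and Williams \cite{W1,W2}, covers networks of \emph{Kelly type}, where the mean service time depends only on the station. It rests on \emph{state space collapse}: up to an error $o(\sqrt t)$ in probability, the classes share each queue in fixed proportions. This theorem gives weak convergence and no rate. Chen and Shen \cite{CS} proved strong approximations for feedforward multiclass networks, whose stations can be treated one after another. For general FIFO networks of Kelly type we know of no earlier strong approximation and no rate of state space collapse.

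Feedback creates two obstacles. First, a FIFO queue stores a fluctuation of the class composition for a time of order $\sqrt t$ and then returns it to the network, so the dynamics have long, state-dependent delays. Second, the limit need not be a continuous function of its driving Brownian motion, as an example of Dai, Wang and Wang shows (see \cite{W2}).

In this paper we treat initially empty, critically loaded networks of Kelly type, with the input and environment of \cite{BL}. We bound the oscillations of all flows by a constant times the oscillations of the noise, on every trajectory (Theorem~\ref{T2}). This gives the sharp rate of state space collapse. Under a Harrison--Reiman condition it gives the exponent $p'$ of \cite{BL}, and for multiclass networks the threshold $4$ cannot be passed. Without that condition, if the limit covariance is nonsingular, we still obtain a strong approximation, but with a non-explicit exponent. Unlike \cite{BL}, we do not allow overloaded stations.

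The proof of Theorem~\ref{T2} unfolds the past of the network onto a lattice, one step for each passage through a queue, and takes two successive scaling limits there. The first uses the entropy of Bramson \cite{B96}. Deriving a linear estimate by compactness is an idea from regularity theory, as in \cite{AL}. We use the following term from \cite{BL}.

\begin{definition}
A process $f$ admits an $r$-strong approximation by a process $g$ if the two can be realized on one probability space with $\sup_{u\le t}|f(u)-g(u)|=o(t^{1/r})$ a.s.\ as $t\to\infty$.
\end{definition}

Vectors are columns, $|\cdot|$ is the $\ell^1$ norm, $e_j$ are the unit vectors, and $\mathbf 1=(1,\dots,1)^T$. The positive constants $c,C$ may change from line to line.

\section{System description}

\subsection{The multiclass network with unreliable servers}

There are $J$ single-server stations with unlimited waiting rooms and $K$ customer classes. Each class belongs to one station, written $k\in j$, and each station has at least one class. A station serves its customers in order of arrival, with a fixed rule for ties. The network is empty at time $0$. It is driven by the following mutually independent sequences.

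\emph{Input.} The vector $A(t)$ counts the external arrivals of each class in $(0,t]$. It is regenerative: for some $0=\theta_0<\theta_1<\dots$ the cycles
$$\bigl(\theta_i-\theta_{i-1};\ A(\theta_{i-1}+t)-A(\theta_{i-1}),\ 0\le t\le\theta_i-\theta_{i-1}\bigr)$$
are i.i.d. Put $\lambda=\E A(\theta_1)/\E\theta_1$ and $V=\Var(A(\theta_1)-\lambda\theta_1)/\E\theta_1$.

\emph{Service.} Class $k\in j$ has i.i.d.\ positive service times $\eta_k^i$ with mean $1/\mu_j$ and variance $\sigma_k^2$. That the mean depends only on $j$ is the Kelly condition.

\emph{Routing.} The i.i.d.\ vectors $\phi_k^i$ equal $e_l$ if the $i$th served customer of class $k$ moves to class $l$, which has probability $p_{kl}$, and $0$ if it leaves. The matrix $P=(p_{kl})$ has spectral radius less than one. Fixed routes are a special case.

\emph{Environment.} Server $j$ alternates between ON and OFF periods, given by i.i.d.\ sequences $u_j^i>0$ and $v_j^i\ge0$. An interrupted service is resumed after repair. Let $U_j(t)$ be the ON time in $[0,t]$, and
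$$\alpha_j=\frac{\E u_j^1}{\E(u_j^1+v_j^1)},\qquad \varkappa_j=\frac{\Var((1-\alpha_j)u_j^1-\alpha_jv_j^1)}{\E(u_j^1+v_j^1)}.$$

Let $N=(I-P^T)^{-1}$, and let $\gamma=N\lambda$ be the solution of the traffic equation. Put $\bar\gamma_j=\sum_{k\in j}\gamma_k$, $\bar\mu_j=\alpha_j\mu_j$ and $\rho_j=\bar\gamma_j/\bar\mu_j$. Throughout the paper we assume
\begin{equation}\label{load}
\gamma_k>0\ \text{ for all }k,\qquad \rho_j\le1\ \text{ for all }j,\qquad \B=\{j:\rho_j=1\}\ne\emptyset .
\end{equation}
The stations in $\B$ are the bottlenecks, and $d$ is their number.

Let $E_k(t)$ count all arrivals to class $k$ and $D_k(t)$ its service completions. The queue length vector is $Q=E-D$. Let $S_j(t)$ be the time at which the customer now at the head of queue $j$ joined it, with $S_j(t)=t$ if the station is empty. The \emph{delay} is $w_j(t)=t-S_j(t)\ge0$. Let $Y_j(t)/\mu_j$ be the time in $[0,t]$ during which station $j$ is ON and empty. For $t<0$ set $D=E=\gamma t$, $w=0$ and $Y_j=(\bar\mu_j-\bar\gamma_j)t$.

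The functions $D,E,S,Y$ are nondecreasing and right-continuous, and $Y$ is continuous. They satisfy
\begin{gather}
E(t)=\lambda t+P^TD(t)+\xi(t),\label{F1}\\
\sum_{k\in j}D_k(t)+Y_j(t)=\bar\mu_jt+\zeta_j(t),\label{F2}\\
E_k(S_j(t)-)\le D_k(t)\le E_k(S_j(t)),\quad k\in j,\label{F3}\\
Y_j\text{ is constant on every interval where }w_j>0.\label{F4}
\end{gather}
Here the \emph{noise} $(\xi,\zeta)$ vanishes for $t\le0$, and for $t>0$
\begin{equation}\label{noise}
\begin{aligned}
\xi(t)&=A(t)-\lambda t+\sum_k\sum_{i\le D_k(t)}(\phi_k^i-\E\phi_k^i),\\
\zeta_j(t)&=\mu_j(U_j(t)-\alpha_jt)+\sum_{k\in j}\sum_{i\le D_k(t)}(1-\mu_j\eta_k^i)-\mu_j\eta_j^\circ(t),
\end{aligned}
\end{equation}
where $\eta_j^\circ(t)$ is the service already received by the head customer, if any.

\subsection{Reflected Brownian motion and its parameters}

Let $R$ be a $d\times d$ matrix and $\Gamma$ a covariance matrix.

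\begin{definition}
An $\ve$-solution from $z\in\mathbb R^d_+$ is a pair $\chi=(X,Y)$ of continuous adapted processes, starting at $0$, with these properties: $X$ is a driftless Brownian motion of the filtration with covariance $\Gamma$; the process $Z=z+X+RY$ stays in $\mathbb R^d_+$; each $Y_i$ is nondecreasing and increases only when $Z_i\le\ve$. If $\ve=0$, then $Z$ is a reflected Brownian motion (RBM).
\end{definition}

The \emph{Harrison--Reiman condition} is the following.
\begin{itemize}
\item[(HR)] The diagonal of $R$ is positive, and the matrix with zero diagonal and off-diagonal entries $|R_{ij}|/R_{jj}$ has spectral radius less than one.
\end{itemize}
Under (HR) the contraction argument of \cite{HR} shows that the reflection problem with $\ve=0$ has a unique solution for each c\`adl\`ag driving path. The solution is Lipschitz in that path for the supremum norm on $[0,t]$, uniformly in $t$.

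The matrix $R$ is \emph{completely-$\mathcal S$} if each principal submatrix maps some positive vector to a positive vector. For such $R$ and nonsingular $\Gamma$ we use four known facts.
\begin{itemize}
\item[(R1)] A $0$-solution from $z$ exists, its law $\P_z$ is unique, and these laws form a strong Markov family \cite{TW}. By uniqueness they obey Brownian scaling.
\item[(R2)] Let $Z=z+X+RY\ge0$ be c\`adl\`ag paths, with each $Y_i$ nondecreasing and increasing only when $Z_i\le\ve$. Then $\osc Y+\osc Z\le C(\osc X+\ve)$ on every interval \cite[Theorem 5.1]{W1}.
\item[(R3)] If $\ve_n\to0$ and $z_n\to z$, then $\ve_n$-solutions from $z_n$ converge in law to $\P_z$ \cite{W1}.
\item[(R4)] $R^T$ is completely-$\mathcal S$. If $d\ge2$, then $\int1\{Z=0\}\,dY=0$ under $\P_z$ \cite{RW}.
\end{itemize}

For the network, define $H_{jk}=1\{k\in j\}$ and $\Delta_{kj}=H_{jk}\gamma_k/\bar\gamma_j$, where $j\in\B$. Thus $HQ$ lists the queue lengths at the bottlenecks, and $\Delta$ divides them among the classes. The parameters of the RBM are
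$$R=(HN\Delta)^{-1},\qquad\Gamma=R\Sigma R^T,$$
$$\Sigma=HN\Bigl(V+\sum_k\gamma_k\Var\,\phi_k^1\Bigr)N^TH^T+\diag_{j\in\B}\Bigl(\mu_j^2\varkappa_j+\mu_j^2\sum_{k\in j}\gamma_k\sigma_k^2\Bigr).$$
The next lemma is standard for networks of Kelly type (cf.\ \cite{W2}).

\begin{lemma}\label{L1}
There is $\varrho\in(0,1)$ such that
\begin{equation}\label{pd}
\sum_{k,l}\gamma_kp_{kl}y_ky_l\le\varrho\sum_k\gamma_ky_k^2,\qquad y\in\mathbb R^K.
\end{equation}
The matrix $R$ exists and is completely-$\mathcal S$. If $d\le2$, it satisfies {\rm(HR)}.
\end{lemma}

\begin{proof}
With $p_{k0}=1-\sum_lp_{kl}$, the traffic equation gives
$$\sum_k\gamma_ky_k^2-\sum_{k,l}\gamma_kp_{kl}y_ky_l=\frac12\sum_{k,l}\gamma_kp_{kl}(y_k-y_l)^2+\frac12\sum_k(\lambda_k+\gamma_kp_{k0})y_k^2 .$$
The exit is reachable from every class, so this is positive for $y\ne0$, and \eqref{pd} follows. Thus $(I-P^T)\diag\gamma$ has a positive definite quadratic form. By inversion and congruence, so do $N\diag\gamma$, $HN(\diag\gamma)H^T$ and the inverse of the latter. That inverse equals $R$ up to a positive diagonal factor. Hence all principal minors of $R$ are positive, which implies the completely-$\mathcal S$ property \cite[Section 3.3]{CPS}. If $d=2$, then $R^{-1}$ has nonnegative entries and positive determinant, so $0\le R_{12}R_{21}<R_{11}R_{22}$.
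\end{proof}

Condition (HR) also holds for Jackson networks, where $R$ is a nonsingular M-matrix, and for feedforward networks, where it is triangular.

\section{Main results}

Put $\psi(t)=t^{1/4}(\log t)^{1/2}(\log\log t)^{1/4}$, and let $Z$ be the RBM from $0$ with the above $R$ and $\Gamma$.

\begin{theorem}\label{T1}
Assume \eqref{load}, and let $\theta_1$, $|A(\theta_1)|$ and all $\eta_k^1,u_j^1,v_j^1$ have finite moments of order $p>2$.
\begin{itemize}
\item[\rm(a)] Almost surely, $\sup_{0\le u\le t}|Q(u)-\Delta HQ(u)|=o(t^{1/p})+O(\psi(t))$.
\item[\rm(b)] If {\rm(HR)} holds, in particular if $d\le2$, then $Q$ and $Z$ can be coupled so that
$$\sup_{0\le u\le t}|Q(u)-\Delta Z(u)|=o(t^{1/p})+O(\psi(t))\quad\text{a.s.}$$
\item[\rm(c)] If $\Gamma$ is nonsingular, then, with no condition on $R$, the process $Q$ admits an $r$-strong approximation by $\Delta Z$ for some $r>2$ depending on the network.
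\item[\rm(d)] The rates in {\rm(a)} and {\rm(b)} are sharp in this class of networks. The term $O(\psi)$ cannot be replaced by $o(\psi)$, even under exponential moments. For $p<4$, the exponent $1/p$ cannot be lowered.
\end{itemize}
\end{theorem}

The matrix $\Gamma$ is nonsingular if, for example, each bottleneck has a class with $\sigma_k>0$. We do not know whether the rate in (b) holds without (HR).

Theorem~\ref{T1} rests on a deterministic inequality. Put $x_k(t)=D_k(t)/\gamma_k-t$. Let $\omega_T(h)$ and $\nu_T(h)$ be the moduli
$$\sup\{|f(t)-f(s)|:\ s\le t\le T,\ t-s\le h\}$$
for $f=(x,w)$ and $f=(\xi,\zeta)$ respectively. Both are nondecreasing and subadditive in $h$.

\begin{theorem}\label{T2}
Assume \eqref{load}. There is a constant $C$, depending only on $\lambda$, $P$, $\bar\mu$ and the assignment of classes to stations, with the following property. On every trajectory, if $T,h>0$ and no delay exceeds $h$ up to time $T$, then
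\begin{equation}\label{main}
\omega_T(h)\le C\nu_T(h),\qquad \sup_{[0,T]}|Q-\Delta HQ|\le C\nu_T(h).
\end{equation}
Consequently, on every trajectory and for all $T>0$,
\begin{equation}\label{cons}
\sup_{[0,T]}(|x|+|w|)\le C\nu_T(T),\qquad \sup_{[0,T]}|Q-\Delta HQ|\le C\nu_T(\nu_T(T)).
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{T2}}

We use only monotonicity and \eqref{F1}--\eqref{F4}, which are invariant under the rescalings $f(t)\mapsto f(bt)/b$. We drop the index $T$.

Put $\tilde p_{kl}=\gamma_lp_{lk}/\gamma_k$. The matrix $\tilde P$ is substochastic, has spectral radius less than one, and satisfies $\sum_k\gamma_k\tilde p_{kl}\le\gamma_l$. Equation \eqref{F1} reads
\begin{equation}\label{E}
E_k(t)=\gamma_k\bigl(t+(\tilde Px(t))_k\bigr)+\xi_k(t).
\end{equation}
By \eqref{F2} and \eqref{F1}, the jumps of $D$ and $E$ are at most $C\nu(h)$. So \eqref{F3} gives
\begin{equation}\label{DE}
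D_k(t)=E_k(S_j(t))+O(\nu(h)),\qquad k\in j.
\end{equation}
Since $w_j>0$ on $(S_j(t),t]$, relations \eqref{F4} and \eqref{F2} give, for every $b>0$,
\begin{equation}\label{nb}
(\bar\mu_j-\bar\gamma_j)\min(w_j(t),b)\le C(\omega(b)+\nu(b)).
\end{equation}

It suffices to prove $\omega(h)\le C\nu(h)$. Indeed, \eqref{E} and \eqref{DE} then give $Q_k=\gamma_kw_j+O(\nu(h))$ for $k\in j$, and \eqref{nb} gives $w_j=O(\nu(h))$ for $j\notin\B$. This is the second bound in \eqref{main}. For \eqref{cons}, use \eqref{main} first with $h=T$ and then with $h=C\nu(T)$.

Suppose the bound fails. After rescaling, there is a sequence of trajectories, each with its own $T$ and $h$, such that
$$0\le w_j\le h,\qquad\omega(h)=1,\qquad\nu(h)\to0.$$
We omit the index of the sequence and pass to subsequences freely.

\emph{Step 1: rough bounds.} By \eqref{F2} and monotonicity, $1=\omega(h)\le C(h+\nu(h))$. Hence $h\ge c$, and $\ve:=\nu(h)+\nu(1)\to0$. Note that $\nu(b)\le\ve(1+b)$. We claim that for small $\ve$ each of $f=D_k,E_k,S_j$ satisfies
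\begin{equation}\label{bilip}
c(t-s)-C\ve\le f(t)-f(s)\le C(t-s)+C\ve,\qquad s\le t\le T.
\end{equation}

The upper bounds for $D$ and $E$, and also for $Y$, follow from \eqref{F2} and \eqref{F1}. If $w_j>0$ on $(s,t)$, then \eqref{F2} and \eqref{DE} give
$$(\bar\mu_j-\ve)(t-s)-\ve\le\sum_{k\in j}(D_k(t)-D_k(s))\le C(S_j(t)-S_j(s))+C\ve.$$
Split a general interval at the first and last zeros of $w_j$, where $S_j(u)=u$. This proves the lower bound for $S_j$.

The lower bound for $E_k$ holds when $\lambda_k>0$. It passes from $E_k$ to $D_k$ by \eqref{DE}, and from $D_k$ to $E_l$ when $p_{kl}>0$. Since $\gamma>0$, it reaches every class. Finally, the lower bound for $E_k$, the upper bound for $D_k$ and \eqref{DE} give the upper bound for $S_j$.

\emph{Step 2: unfolding the past.} Given $t^*\le T$, freeze the delays at $\bar w=w(t^*)$. For $m\in\mathbb Z_+^J$ put $t^m=t^*-\sum_jm_j\bar w_j$. For $u\le T-t^m$ define
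\begin{align*}
x^m(u)&=x(t^m+u)-x(t^m),& Y^m(u)&=Y(t^m+u)-Y(t^m),\\
w^m(u)&=w(t^m+u)-\bar w,& S_j^m(u)&=u-w_j^m(u).
\end{align*}
Then $S_j(t^m+u)=t^{m+e_j}+S_j^m(u)$. Since $\omega(h)=1$ and $|t^m+u-t^*|\le|m|h+|u|$,
\begin{equation}\label{wm}
|w_j^m(u)|\le\min(h,\ |m|+1+|u|/h).
\end{equation}
By \eqref{E} and \eqref{DE}, for $k\in j$,
\begin{equation}\label{unf}
x_k^m(u)=\sum_l\tilde p_{kl}\,x_l^{m+e_j}(S_j^m(u))-w_j^m(u)+\mathrm{const}+O\bigl(\ve(1+|u|/h)\bigr),
\end{equation}
where the constant term does not depend on $u$. We shall weight the site $m$ by $q^{|m|}$. Because the lattice has polynomial growth, these weights are summable however close $q<1$ is to $1$.

\emph{Step 3: $\omega(1)\to0$.} If not, choose $t^*$ so that the oscillation of $(x,w)$ on $[t^*-1,t^*]$ stays bounded away from $0$. We may assume that $h$, $\bar w_j$ and all $T-t^m$ converge in $[0,\infty]$. Let $I_m=(-\infty,\lim(T-t^m))$.

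By \eqref{bilip}, \eqref{wm} and the Arzel\`a--Ascoli theorem, we may also assume that the unfolded functions converge locally uniformly on $I_m$ to Lipschitz functions. We keep the same notation for the limits. The pair $(x^0,w^0)$ is not constant. Each $S_j^m$ is bi-Lipschitz and maps $I_m$ into $I_{m+e_j}$. Whether $\lim h$ is finite or not, \eqref{wm} gives
\begin{equation}\label{wlim}
|w_j^m|\le C'(1+|m|)\quad\text{on }I_m
\end{equation}
for some finite $C'$. By \eqref{F4}, $w_j^m$ is at its minimum wherever $\dot Y_j^m>0$. Hence $\dot w_j^m\dot Y_j^m=0$ a.e.

Put $f_k^m=1+\dot x_k^m$ and $a_k^m=1+(\tilde P\dot x^m)_k$. These functions and $\dot S_j^m$ lie in $[c,C]$. From \eqref{unf} and \eqref{F2}, almost everywhere,
\begin{equation}\label{fluid}
f_k^m=(a_k^{m+e_j}\circ S_j^m)\,\dot S_j^m\quad(k\in j),\qquad\sum_{k\in j}\gamma_kf_k^m=\bar\mu_j-\dot Y_j^m.
\end{equation}
Let $\ell(y)=y\log y-y+1$, so that $0\le\ell(y)\le(y-1)^2$. Fix $j$ and $m$, and omit these indices. The first equation gives $\ell(f_k)-\ell(a_k\circ S)\dot S=f_k\log\dot S+1-\dot S$. Since $\dot Y\log\dot S=0$, the second gives
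\begin{equation}\label{ent}
\begin{aligned}
\sum_{k\in j}\gamma_k\bigl[\ell(f_k)-\ell(a_k\circ S)\dot S\bigr]&=\bar\mu_j(\log\dot S+1-\dot S)-(\bar\mu_j-\bar\gamma_j)\dot w\\
&\le-c\dot w^2-(\bar\mu_j-\bar\gamma_j)\dot w .
\end{aligned}
\end{equation}

Write $\|g\|_L^2=\sum_mq^{|m|}\int_{I_m\cap[-L,L]}|g^m|^2$. Integrate \eqref{ent} over $I_m\cap[-L,L]$, change variables by $S$ in the term containing $a_k$, and sum over $j$ and $m$ with weights $q^{|m|}$. The shift from $m$ to $m+e_j$ costs a factor $q^{-1}$. Convexity gives $\sum_k\gamma_k\ell(a_k^m)\le\sum_k\gamma_k\ell(f_k^m)$. Therefore
\begin{equation}\label{en1}
\|\dot w\|_L^2\le C(q^{-1}-1)\|\dot x\|_L^2+b_L.
\end{equation}
The boundary term $b_L$ comes from the integral of $\dot w$ and from the part of the image of $[-L,L]$ under $S$ that lies outside $[-L,L]$. By \eqref{wlim} it is bounded uniformly in $L$.

Next, \eqref{fluid} gives $\dot x_k=(a_k\circ S-1)\dot S^{1/2}+O(|\dot w|)$. The same change of variables yields
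$$\|\dot x_k\|_L\le q^{-1/2}\sum_l\tilde p_{kl}\|\dot x_l\|_L+C\|\dot w\|_L+b_L',$$
where $b_L'$ is a bounded term of the second kind. For $q$ near $1$, the matrix $(I-q^{-1/2}\tilde P)^{-1}$ is nonnegative and uniformly bounded. So
\begin{equation}\label{en2}
\|\dot x\|_L\le C\|\dot w\|_L+Cb_L'.
\end{equation}
The constants $C$ in \eqref{en1} and \eqref{en2} do not depend on $q$. Taking $q$ close to $1$, we conclude that $\|\dot x\|_L$ and $\|\dot w\|_L$ are finite for $L=\infty$.

Now repeat the computation with $L=\infty$. Terms of the second kind disappear, since $S_j^m(I_m)\subset I_{m+e_j}$. The integral of $\dot w$ occurs only for $j\notin\B$. For such $j$, the function $\dot Y_j^m$ is the positive constant $\bar\mu_j-\bar\gamma_j$ plus a square integrable function. Hence $w_j^m$ attains its minimum at points tending to $-\infty$. If we integrate \eqref{ent} from these points, its last term makes a nonpositive contribution.

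So \eqref{en1} and \eqref{en2} hold for $L=\infty$ without boundary terms. They force $\dot x=0$ and $\dot w=0$, a contradiction. Thus $\omega(1)\to0$, and by \eqref{nb}
$$\ve':=\ve+\omega(1)+\sum_{j\notin\B}\sup_{t\le T}w_j(t)\to0 .$$

\emph{Step 4: intervals of length $h$.} Choose a new $t^*$ so that $(x,w)$ oscillates by at least $1/2$ on $[t^*-h,t^*]$, and unfold again. For $u\in[-h,0]$, replacing $S_j^m(u)$ by $u$ in \eqref{unf} costs at most $(|m|+2)\omega(1)$, by \eqref{wm}. Let $\delta$ denote the increment between two points of $[-h,0]$. Then
\begin{gather}
\delta x_k^m-\sum_l\tilde p_{kl}\,\delta x_l^{m+e_j}=-\delta w_j^m+O((1+|m|)\ve'),\quad k\in j,\label{lin}\\
\sum_{k\in j}\gamma_k\delta x_k^m=-\delta Y_j^m+O(\ve')\quad(j\in\B),\qquad\delta w_j^m=O(\ve')\quad(j\notin\B).\notag
\end{gather}
All these increments are bounded, uniformly in $m$.

Now let $\|g\|^2=\sum_mq^{|m|}|g^m|^2$, with $\varrho^2<q<1$. Multiply \eqref{lin} by $q^{|m|}\gamma_k\delta x_k^m$ and sum. By the Cauchy--Schwarz inequality and \eqref{pd}, the left side is at least $(1-\varrho q^{-1/2})\sum_k\gamma_k\|\delta x_k\|^2$. Also \eqref{lin} gives $\|\delta w\|\le C\|\delta x\|+C\ve'$. Hence
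\begin{equation}\label{coer}
\|\delta x\|^2+\|\delta w\|^2\le C\sum_mq^{|m|}\sum_{j\in\B}|\delta w_j^m\,\delta Y_j^m|+C\ve'.
\end{equation}

Introduce on $[-h,0]$ the clock
$$u/h+\sum_mq^{|m|/4}\sum_{j\in\B}Y_j^m(u).$$
It is continuous and strictly increasing, and its range has length between $1$ and $C$. Rescale it to a parameter $s\in[0,1]$. Then $|\delta Y_j^m|\le Cq^{-|m|/4}|\delta s|$ for $j\in\B$. By \eqref{coer} and the Cauchy--Schwarz inequality, $\|\delta x\|+\|\delta w\|\le C|\delta s|+C\sqrt{\ve'}$.

So, as functions of $s$, all $x^m$, $w^m$ and $Y_j^m$ with $j\in\B$ converge uniformly along a subsequence to Lipschitz functions. The limits satisfy \eqref{coer} with $\ve'=0$, and $\dot w_j^m\dot Y_j^m=0$ a.e., again by \eqref{F4}.

Divide \eqref{coer} by $(\delta s)^2$ and let $\delta s\to0$. The $m$th term on the right is at most $Cq^{|m|}q^{-|m|/2}q^{-|m|/4}$, and it tends to $0$ for almost every $s$. By dominated convergence $\dot x^0=0$ and $\dot w^0=0$ a.e. This contradicts the choice of $t^*$ and proves Theorem~\ref{T2}. \qed

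\subsection{Proof of Theorem~\ref{T1}, parts (a), (b) and (d)}\label{Sab}

Write $f\approx g$ if $\sup_{0\le u\le t}|f(u)-g(u)|=o(t^{1/p})+O(\psi(t))$ a.s. We use two classical results.
\begin{itemize}
\item A centered random walk in $\mathbb R^n$ with a finite $p$th moment admits a $p$-strong approximation by a Brownian motion with the same covariance \cite{E1,E2}.
\item If $W$ is a Brownian motion and a process $n(\cdot)\ge0$ satisfies $\sup_{u\le t}|n(u)-bu|=O(\sqrt{t\log\log t})$ a.s., then $W(n(\cdot))\approx W(b\,\cdot)$. This follows from \cite[Theorem 1.2.1]{CR}.
\end{itemize}

Up to the contribution of the current cycle, $A(t)-\lambda t$ and $U_j(t)-\alpha_jt$ are sums of centered i.i.d.\ terms over the completed cycles. So by \eqref{noise} the noise is a linear function of finitely many independent centered random walks, taken at random indices, plus a remainder. The indices are the numbers of completed cycles and the $D_k(t)$. They are $O(t)$ by the law of large numbers. The remainder is bounded by maxima of $O(t)$ i.i.d.\ variables with a finite $p$th moment, so it is $o(t^{1/p})$.

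The law of the iterated logarithm now gives $\nu_t(t)=O(\sqrt{t\log\log t})$. By \eqref{cons}, $D(u)-\gamma u$ obeys the same bound on $[0,t]$. So do the centered cycle counts. The two results above therefore give a coupling in which $(\xi,\zeta)\approx W$ for a driftless Brownian motion $W$. Then $\nu_t(\nu_t(t))=o(t^{1/p})+O(\psi(t))$, and \eqref{cons} proves (a).

By \eqref{F1}, $NQ=\gamma t+N\xi-D$. With \eqref{F2} this gives $HNQ=HN\xi-\zeta_\B+Y_\B$, where the index $\B$ selects the bottleneck coordinates. Hence
\begin{equation}\label{sk}
HQ=\bar X+RY_\B,\qquad\bar X=R\bigl(HN\xi-\zeta_\B-HN(Q-\Delta HQ)\bigr).
\end{equation}
Since $Y_j$ increases only when station $j$ is empty, $HQ$ solves the reflection problem for the path $\bar X$. By (a), $\bar X\approx X$ for a Brownian motion $X$, and \eqref{noise} shows that its covariance is $\Gamma$. Under (HR) the Lipschitz property gives $HQ\approx Z$. Together with (a), this proves (b).

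For (d), take one critical station with two classes, $P=0$, independent Poisson inputs of equal rate, a common exponential service law and exponential ON and OFF periods. The coordinates of $\Delta z$ are equal for every $z$, so it suffices to bound $|Q_1-Q_2|$ from below. The class labels are fair coin tosses, independent of the unlabelled queue. Condition on that queue.

By (b) and Strassen's law, there are arbitrarily large $t$ such that $HQ\ge c\sqrt{t\log\log t}$ throughout $[t/2,t]$. Take $\lfloor t^{1/3}\rfloor$ equally spaced epochs in this interval. The sets of customers present at these epochs are disjoint, since the delays are $O(\sqrt{t\log\log t})$. For large $t$, a sum of $n\ge\sqrt t$ fair signs exceeds $\frac12\sqrt{n\log t}$ with probability at least $t^{-1/4}$. So, with conditional probability tending to one, $Q_1-Q_2\ge c\psi(t)$ at one of the epochs. Hence $\limsup|Q_1(t)-Q_2(t)|/\psi(t)>0$ a.s.

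Finally, let class $1$ arrive in batches that have a finite $p$th moment and no higher one, with the station still critical. By the Borel--Cantelli lemma, for every $r>p$ the process $Q_1-Q_2$ jumps by more than $t^{1/r}$ at arbitrarily large times $t$. This proves (d). \qed

\subsection{Auxiliary estimates for reflected Brownian motion}

Without (HR), a small change of the driving path in \eqref{sk} may change the solution substantially. Even pathwise uniqueness of an RBM can fail \cite{BB}. We therefore compare laws. As in the uniqueness proof of \cite{TW}, we use induction on the dimension and an ergodic property at the vertex. The Harnack and ratio arguments below follow the usual proof of the boundary Harnack principle.

In this subsection $R$ is completely-$\mathcal S$ and $\Gamma$ is nonsingular. Conditionally on the past, an $\ve$-solution restarted at a stopping time is again an $\ve$-solution. One that is defined up to a stopping time can be continued by a $0$-solution.

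By (R4) we may rescale the coordinates so that $R$ has positive column sums. Then $|Z|$ is a nondegenerate Brownian motion plus a nondecreasing process comparable with $|Y|$. So the exit time $\tau$ from a ball $B(y,s)=\{z\in\mathbb R^d_+:|z-y|<s\}$ satisfies
\begin{equation}\label{exit}
\E\tau\le Cs^2,\qquad\E|\chi(\tau)|\le Cs.
\end{equation}
Call a bounded Borel function $f$ \emph{harmonic} in a bounded, relatively open subset of $\mathbb R_+^d$ if $f(z)=\E_zf(Z(\tau))$ there, with $\tau$ the exit time. Let $\Pi_t(z)$ be the law of $Z(t)$ under $\P_z$.

\begin{lemma}\label{L2}
{\rm(i)} There are $L,C$ such that $\sup_{B(y,s)}f\le C\inf_{B(y,s)}f$ for every $f\ge0$ harmonic in $B(y,Ls)$.

{\rm(ii)} For some $\beta\in(0,1)$, the total variation distance between $\Pi_t(y)$ and $\Pi_t(z)$ is at most $C(|y-z|/\sqrt t)^\beta$. If $|y-z|\le M\sqrt t$, it is at most $1-c_M$, where $c_M>0$.
\end{lemma}

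\begin{proof}
Apply It\^o's formula to $g(Z_i)$, where $g''=1_{[0,\delta]}$ and $|g'|\le\delta$. With (R2) this gives $\E_z\int_0^11\{Z_i\le\delta\}dt\le C\delta$. Fix a small $\delta$ and use (R2) and scaling. We obtain $C_0$ such that, for all $z$ and all $\delta>0$,
\begin{itemize}
\item[$(*)$] with $\P_z$-probability at least $3/4$, $Z$ reaches the set $\{\min_iz_i\ge\delta\}$ before time $C_0\delta^2$ and before leaving $B(z,C_0\delta)$.
\end{itemize}

(i) Take $s=1$ and put $f^*=f(y+\mathbf 1)$. Away from the faces, $f$ is harmonic for Brownian motion. Let $z\in B(y,L/2)$ and $\min_iz_i\ge\delta$, where $\delta\le1$. The classical Harnack inequality, applied along the path $z\to z+\mathbf 1\to y+\mathbf 1$, gives
$$C_L^{-1}\delta^nf^*\le f(z)\le C_L\delta^{-n}f^*,$$
with $n$ independent of $L$. By $(*)$ with $\delta=1$, we have $f\ge cf^*$ on $B(y,1)$.

For $M(s)=\sup_{B(y,s)}f$, property $(*)$ also gives
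$$M(s)\le C_L\delta^{-n}f^*+\tfrac14M(s+C_0\delta).$$
Iterate from $s=1$ with $\delta_i=2^{-i/n}$, $i\ge0$. The radii stay below $L/2$ if $L$ is large. Since $f$ is bounded, $M(1)\le2C_Lf^*$.

(ii) Take $t=1$. By $(*)$ with a small $\delta$, the process moves away from the faces by time $1/2$ with probability at least $3/4$. It is then a Brownian motion until it returns to them. So, if $|y-z|\le M$, both laws dominate $c_M$ times Lebesgue measure on $y+[1,2]^d$. This is the second claim.

Thus two copies at distance $b$ can be coupled to meet after time $b^2$ with probability at least $c$. Repeat such attempts. By (R2), each attempt multiplies the mean square distance by at most some $C_1\ge2$. So the copies fail to meet by time $1$ with probability at most $(1-c)^n+C_1^n|y-z|^2$, for every $n$. Optimizing in $n$ gives the first claim.
\end{proof}

\begin{lemma}\label{L3}
Let $d\ge2$. There are $0<a<b<1$ and $\vartheta\in(0,1/2)$ such that:

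{\rm(i)} $\osc_{|z|\le\vartheta}f\le\frac12\vartheta^b\osc_{|z|\le1}f$ for every $f$ harmonic in $B(0,1)$;

{\rm(ii)} for small $\ve$, every $\ve$-solution satisfies $\E\int_0^31\{|Z|\le s\}dt\le Cs^{2-a}$ for all $s\ge\sqrt\ve$.
\end{lemma}

\begin{proof}
We may assume $0\le f\le1$. For small $r$, let $\tau$ and $\tau'$ be the first times that $|Z|\ge1$ and $|Z|\le r$. Put
$$g_f(z)=\E_z[f(Z(\tau));\tau<\tau'],\qquad\pi_r=\inf_{|z|=2r}g_1(z)>0.$$
Chains of balls extend Lemma~\ref{L2}(i) to spheres and balls about the origin. In particular $g_1\le C\pi_r$ on $\{|z|=2r\}$.

First, $r/\pi_r\to0$ as $r\to0$. Indeed, under $\P_0$ the mean number of upcrossings of $[r,2r]$ by $|Z|$ before $\tau$ is at least $c/\pi_r$. By (R2) each has conditional mean duration at least $cr^2$. It\^o's formula for $((2r-|Z|)^+)^2$ and (R4) give
$$\frac{cr^2}{\pi_r}\le\E_0\int_0^\tau1\{|Z|<2r\}dt\le Cr\,\E_0\int_0^\tau1\{|Z|\le2r\}\,d|Y|=o(r).$$

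Next let $\mathcal J_s$ be the smallest closed interval containing the values of $g_f/g_1$ on $\{|z|=s\}$. Let $2r\le s\le1/2$ and $\mathcal J_{2s}=[m,M]$. The functions $g_f-mg_1$ and $Mg_1-g_f$ are nonnegative and harmonic in $\{r<|z|<2s\}$, and their sum is $(M-m)g_1$. By the Harnack inequality, one of them is at least $c(M-m)g_1$ on all of $\{|z|=s\}$. So $|\mathcal J_s|\le(1-c)|\mathcal J_{2s}|$, and $|\mathcal J_{2r}|\to0$ as $r\to0$.

Let $z_1,z_2,\dots$ be the positions of $Z$ at the ends of the upcrossings before $\tau$. For $|z|\le r$ we have $f(z)=\E_z\sum g_f(z_i)$ and $1=\E_z\sum g_1(z_i)$. Hence $m_0:=\inf_{|z|\le r}f$ lies in $\mathcal J_{2r}$. For $|z|=2r$,
$$f(z)-m_0=g_f(z)-m_0g_1(z)+\E_z[f(Z(\tau'))-m_0;\tau'<\tau].$$
Therefore $\osc_{|z|\le2r}f\le C\pi_r|\mathcal J_{2r}|+\osc_{|z|\le r}f$. By the Harnack inequality, the last term is at most $(1-c)\osc_{|z|\le2r}f$. So $\osc_{|z|\le2r}f=o(\pi_r)$, uniformly in $f$.

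Fix $r$ so small that this oscillation and $\vartheta:=2r$ are both at most $\pi_r/8$. Define $a$ and $b$ by $\vartheta^a=\pi_r/2$ and $\vartheta^b=\pi_r/4$. This proves (i).

The event that $|Z|$ exceeds $1$ before falling to $r$ is open in path space and has $\P_z$-probability $g_1(z)$. By (R3) there is $\ve_0>0$ such that it has probability at least $\vartheta^a$ for every $\ve_0$-solution from $\{|z|=\vartheta\}$.

Call an upcrossing of $[\vartheta^i/2,\vartheta^i]$ an upcrossing of level $i$. By scaling, if $\ve\le\ve_0\vartheta^i$, each one of level $i$ contains on average at most $\vartheta^{-a}$ of level $i+1$. By (R2), the mean number of level $0$ begun before time $3$ is bounded. By \eqref{exit}, one of level $i$ has conditional mean duration at most $C\vartheta^{2i}$. So the mean time spent in $\{|z|\le\vartheta^i/2\}$ up to time $3$ is at most $C\vartheta^{(2-a)i}$, which proves (ii).
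\end{proof}

For two laws, let $\mathsf d$ be the infimum of $\E\min(1,|y-y'|)$ over their couplings. By duality, $\mathsf d$ is the largest difference between the means of a $1$-Lipschitz function with values in $[0,1]$.

\begin{lemma}\label{L4}
There are $C,\kappa>0$ such that, for every $\ve$-solution from any $z$ and every $t\le1$, the law of $\chi(t)$ is within $\mathsf d$-distance $C\ve^\kappa$ of its law under $\P_z$.
\end{lemma}

\begin{proof}
It suffices to treat $t=1$ and small $\ve$. Scaling then covers $t\ge\ve$ with exponent $\kappa/2$, and (R2) covers $t<\ve$. We use induction on $d$. For $d=1$, the process $Y$ is within $\ve$ of $\sup_{u\le\cdot}(-z-X(u))^+$.

Let $d\ge2$, and let $F$ be $1$-Lipschitz with values in $[0,1]$. For $h\in(0,1]$ put $\varphi=h^{-1}1_{[1,1+h]}$ and
$$G(z,t,y)=\E_z\int_0^\infty\varphi(t+s)F(y+\chi(s))\,ds.$$
The function $G$ lies in $[0,1]$, vanishes for $t\ge2$, and is $(2/h)$-Lipschitz in $(t,y)$. For a finite stopping time $\tau$,
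\begin{equation}\label{dpp}
G(z,t,y)=\E_z\Bigl[G(Z(\tau),t+\tau,y+\chi(\tau))+\int_0^\tau\varphi(t+s)F(y+\chi(s))ds\Bigr].
\end{equation}
By \eqref{exit}, in a ball of radius $s\le1$ the function $G(\cdot,t,y)$ is within $Cs/h$ of the harmonic function with the same boundary values.

Let $\Omega(s)$ be the oscillation of $G(\cdot,t,y)$ on $\{|z|\le s\}$. Lemma~\ref{L3}(i) gives $\Omega(\vartheta s)\le\frac12\vartheta^b\Omega(s)+Cs/h$, so $\Omega(s)\le Cs^b/h$. About any other center, Lemma~\ref{L2}(i) shows that dividing the radius $s$ by $2L$ multiplies the oscillation by at most $1-c$, up to an additive $Cs/h$. Put $r(z)=\min(1,\max(|z|,\sqrt\ve))$ and iterate from the radius $r=r(z)$. For some $\beta'\in(0,1)$ we obtain
\begin{equation}\label{hold}
|G(z',t,y')-G(z'',t,y'')|\le\frac{Cr^b}h\Bigl(\frac{|z'-z''|+|y'-y''|}r\Bigr)^{\beta'}
\end{equation}
whenever $z',z''\in B(z,r)$ and $|y'-y''|\le r$.

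Now use Lindeberg's replacement method. Put $\Lambda=\log(1/\ve)$. Along the $\ve$-solution define $t_0=0$, $r_i=r(Z(t_i))$ and $t_{i+1}=t_i+(r_i/\Lambda)^2$, stopping once $t_i\ge2$. Consider the conditional mean, given the past at $t_i$, of
$$G(Z(t_{i+1}),t_{i+1},\chi(t_{i+1}))+\int_{t_i}^{t_{i+1}}\varphi(s)F(\chi(s))\,ds.$$
Let $\epsilon_i$ be the difference between this mean and its value for a continuation by a $0$-solution. By \eqref{dpp}, the latter value is $G(Z(t_i),t_i,\chi(t_i))$. So $\E\sum\epsilon_i=(\E-\E_z)\int\varphi F(\chi)\,ds$.

By (R2), for either continuation, $Z$ and $\chi$ move less than $r_i/(4d)$ during the step with conditional probability at least $1-\ve^2$. Hence \eqref{hold} gives $|\epsilon_i|\le Cr_i^b/h$.

If $|Z(t_i)|>\sqrt\ve$, we can do better. Some coordinate satisfies $Z_j(t_i)\ge r_i/d$. Until $Z_j$ falls to $\ve$, the process $Y_j$ is constant, and the other coordinates form an $\ve$-solution in dimension $d-1$. This covers the whole step, except with probability $\ve^2$. Write $X_j$ as a linear function of the other coordinates of $X$ plus an independent Brownian motion. Conditioning on the latter preserves the lower-dimensional $\ve$-solution.

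After scaling space by $\Lambda/r_i$, the parameter $\ve$ becomes at most $\ve^{1/3}$. Apply the induction hypothesis to both continuations. At each time of the step, their scaled increments of $\chi$ are within $\mathsf d$-distance $C\ve^{\kappa'}$, for some $\kappa'\in(0,1)$. By \eqref{hold} and Jensen's inequality, $|\epsilon_i|\le Cr_i^b\ve^{\kappa'\beta'}/h$.

By Lemma~\ref{L3}(ii), the mean number of steps with $r_i\in(s/2,s]$ is at most $C\Lambda^2s^{-a}$. Sum over dyadic $s$, using $b>a$, and remove the time average by (R2). This gives
$$|\E F(\chi(1))-\E_zF(\chi(1))|\le C(\sqrt h+\ve)+C\Lambda^2h^{-1}\bigl(\ve^{(b-a)/2}+\ve^{\kappa'\beta'}\bigr).$$
Taking $h$ to be a small power of $\ve$ completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}, part (c)}

Let $\F_s$ be generated by the input and ON/OFF cycles begun by time $s$, and by the pairs $(\eta_k^i,\phi_k^i)$ with $i\le D_k(s)+1$. The network is adapted to this filtration. The event that the numbers of these elements take given values is determined by those elements. Hence the remaining sequences are independent of $\F_s$ and have their original law. This is the multiparameter stopping time argument used in \cite{W2}.

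\begin{lemma}\label{L5}
There is $\kappa>0$ with the following property. For $0\le s<t$ and $t\ge2$, one can construct from $\F_t$ and independent randomness a vector $\hat z_{s,t}$ whose conditional law given $\F_s$ is $\Pi_{t-s}(HQ(s))$, and
$$\P\bigl(|\hat z_{s,t}-HQ(t)|>t^{1/2-\kappa}\bigr)\le Ct^{-\kappa}.$$
\end{lemma}

\begin{proof}
By \cite{GZ}, the first $n$ steps of a centered random walk with a finite $p$th moment can be coupled with Brownian motion so that the maximal error has $p$th moment at most $Cn$. Fix $b$ with $\max(1/4,1/p)<b<1/2$. Outside an event of probability $Ct^{1-pb}$, these errors for $n\le Ct$ and the first $Ct$ individual terms are at most $t^b$.

Repeat the argument of Section~\ref{Sab}, with Gaussian tail bounds in place of the law of the iterated logarithm. Outside an event of that probability, all random indices stay within $C\sqrt t\log t$ of their linear trends on $[0,t]$, and $|Q-\Delta HQ|\le Ct^b$ there.

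For a fixed $s'\le t$, apply the same coupling to the sequences that remain at time $s'$. Up to $Ct^b$, the increments of the noise after $s'$ are partial sums of these sequences. So by \eqref{sk} there is a Brownian motion $W^{s'}$ with covariance $\Gamma$, independent of $\F_{s'}$, such that
\begin{equation}\label{fresh}
\P\Bigl(\sup_{s'\le u\le t}|\bar X(u)-\bar X(s')-W^{s'}(u-s')|>t^{1/2-\delta}\Bigr)\le Ct^{-\delta}.
\end{equation}
Here $C$ and $\delta>0$ do not depend on $s'$ or $t$.

We now use a block construction in the manner of \cite{BP}. Divide $[s,t]$ into $\lceil t^{\delta/2}\rceil$ equal blocks $[s_i,s_{i+1}]$. On each block, use fresh randomness to sample the corresponding piece of $W^{s_i}$ from its conditional law given $\F_{s_{i+1}}$. This piece is independent of $\F_{s_i}$ and of the earlier pieces. The concatenation $X$ is therefore a Brownian motion for the filtration which, during block $i$, is generated by $\F_{s_i}$ and the past of $X$.

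Move the time origin to $s$, and divide time by $t$ and space by $\sqrt t$. Then \eqref{sk} becomes $\tilde Z=z+\tilde X+R\tilde Y$, where $z=HQ(s)/\sqrt t$. Let $l\le t^{-\delta/2}$ be the block length, and put $u^-=(u-l)^+$ and $\ve=t^{-\delta/5}$. The delayed process $Y(u)=\tilde Y(u^-)$ is continuous and adapted, and
$$z+\ve\mathbf 1+X(u)+RY(u)=\tilde Z(u^-)+\ve\mathbf 1+X(u)-\tilde X(u^-).$$
So $(X,Y)$ is a $2\ve$-solution from $z+\ve\mathbf 1$ until $|X(u)-\tilde X(u^-)|$ first exceeds $\ve$. Continue it from then on by a $0$-solution. By \eqref{fresh} and the Brownian modulus of continuity, this exceptional event has probability at most $Ct^{-\delta/2}$. Outside an event of the same order of probability, $\tilde Z$ changes by at most $C\ve$ over the last block, by (R2).

A $0$-solution from $z$ is also a $2\ve$-solution from $z+\ve\mathbf 1$. Apply Lemma~\ref{L4} to both, conditionally on $\F_s$. The mean $\mathsf d$-distance between the conditional law of $HQ(t)/\sqrt t$ and $\Pi_{1-s/t}(z)$ is then at most $Ct^{-2\kappa}$ for some $\kappa>0$. Take a measurable optimal coupling and apply Markov's inequality.
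\end{proof}

Put $t_i=i^n$, where $n\ge3$ is so large that $\beta(n\kappa-1/2)>1$, with $\beta$ from Lemma~\ref{L2} and $\kappa$ from Lemma~\ref{L5}. We build $Z$ along a random sequence of indices, each declared a success or a failure. Run $Z$ independently on $[0,1]$, and declare index $1$ a failure.

From index $i$ go to $i'=i+1$ after a success, and to $i'=2i$ after a failure. Construct $\hat z=\hat z_{t_i,t_{i'}}$. Conditionally on $\F_{t_i}$ and the earlier randomization, choose $Z(t_{i'})$ with law $\Pi_{t_{i'}-t_i}(Z(t_i))$, maximally coupled with $\hat z$. Fill in the path of $Z$ from its conditional law given the endpoints. Declare $i'$ a success if $Z(t_{i'})=\hat z$. The process $Z$ is an RBM, and the law of the network is unchanged.

Each index has at most two possible predecessors, and $\sum t_i^{-\kappa}<\infty$. So by Lemma~\ref{L5}, almost surely,
\begin{equation}\label{close}
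|Z(t_i)-HQ(t_i)|\le t_i^{1/2-\kappa}\quad\text{at all large successful indices }i.
\end{equation}
Since $t_{i+1}-t_i\ge t_i^{1-1/n}$, Lemma~\ref{L2}(ii) shows that a success satisfying \eqref{close} is followed by a failure with conditional probability at most $Ci^{-\beta(n\kappa-1/2)}$. This is summable. So almost surely the outcomes are eventually all successes or eventually all failures.

In the second case, the indices eventually run through $i2^m$, $m\ge0$, for some $i$. The families $Z(t)/\sqrt t$ and $HQ(t)/\sqrt t$ are tight as $t\to\infty$, the second by Lemma~\ref{L5} with $s=0$. By Fatou's lemma, along each of the countably many sequences $(t_{i2^m})_m$ we have $\liminf|Z(t)-HQ(t)|/\sqrt t<\infty$ a.s. By Lemma~\ref{L2}(ii), the conditional probabilities of success then have an infinite sum. The conditional Borel--Cantelli lemma excludes this case.

Thus \eqref{close} holds for all large $i$. By (R2), \eqref{sk} and Section~\ref{Sab}, the oscillations of $Z$ and $HQ$ on $[t_i,t_{i+1}]$ are almost surely
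$$O\bigl(t_i^{1/2-1/(2n)}\log t_i\bigr)+o(t_i^{1/p})+O(\psi(t_i)).$$
Together with (a), this proves (c) for any $r>2$ with
$$1/r>\max\bigl(1/2-\kappa,\ 1/2-1/(2n),\ 1/p\bigr).$$
The proof of Theorem~\ref{T1} is complete. \qed

\end{document}
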